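# Sincronia Without Linear Programs: A Short Proof of the Factor 4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sincronia orders coflows with a greedy algorithm and leaves rate allocation to the transport layer. Its main theorem concerns a big switch with equal port bandwidths and coflows that all arrive at time 0. In that setting, every work-conserving, preemptive and order-preserving rate allocation has weighted average coflow completion time within $4\times$ of the optimal.

We prove this theorem with one potential function and two elementary counts of the data crossing a port. The proof uses no linear program, no dual solution and no auxiliary scheduling problem. A few more lines give the known factor 5 for the offline variant of the algorithm that handles arrival times. We also show that the factor 4 is tight for this ordering, even with unit weights.

## 1. INTRODUCTION

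A stage of a distributed computation often cannot start until a whole group of transfers has ended. The coflow abstraction [2] makes this group the unit of scheduling, and the usual objective is the weighted average Coflow Completion Time (CCT). Agarwal et al. [1] showed that a good ordering is enough to approximate this objective. If all coflows arrive at a big switch at time 0 and are prioritized by their Bottleneck-Select-Scale-Iterate (BSSI) algorithm, then any work-conserving, preemptive rate allocation is within $4\times$ of the optimal.

The algorithm is only a few lines long, but its analysis is considerably heavier. The shortest earlier route that we know of relaxes the problem to concurrent open shop, applies the primal-dual analysis of Mastrolilli et al. [3], and transfers the bound back to the switch. The middle step introduces a linear program with exponentially many constraints, builds a feasible dual solution, and bounds the cost by the dual objective.

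This paper compares the Sincronia schedule directly with any competing schedule. The argument has three steps:

- Each iteration of BSSI removes a layer of weight, proportional to the loads that the unordered coflows place on their bottleneck port. Let $L$ be the sum of these loads.
- Sincronia finishes *all* of these coflows by time $2L$.
- Under the weights of this layer, their *average* completion time is at least $L/2$ in every schedule.

The ratio is therefore at most 4 on each layer, and the layers add up to the input weights. This is an argument in the local-ratio style [10]; §4 describes what it takes from earlier work. The complete proof is in §5 and relies on no cited result.

## 2. OVERVIEW

We fix the model (§2.1) and the objective (§2.2), both as in [1].

### 2.1 Coflows and Schedules

The network is a big switch with $m$ ingress ports and $m$ egress ports of equal bandwidth, normalized to 1. A *flow* is a positive amount of data to be sent from one ingress port to one egress port. There are $n$ *coflows*, each a finite nonempty set of flows. Coflow $c$ has a weight $w_c\ge 0$ and an arrival time $a_c\ge 0$. Its *load* $d_c^p$ on port $p$ is the total size of its flows that use $p$.

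A *schedule* assigns nonnegative, time-varying rates to flows that have arrived. It keeps the total rate at each port at most 1 and eventually sends all the data. Schedules that serve a matching in each time slot are a special case.

### 2.2 Problem Statement and Prior Results

**Objective.** A coflow completes when its last flow does. We minimize $\sum_c w_c\,\mathrm{CCT}_c$. Dividing by $n$ gives the weighted average and changes no ratio.

**Hardness.** For every $\varepsilon>0$, it is NP-hard to approximate this objective within $2-\varepsilon$, even when all coflows arrive at time 0 [9].

## 3. THE ALGORITHM AND ITS GUARANTEES

Sincronia has two components: an ordering (§3.1) and a condition on rate allocation (§3.2).

### 3.1 Coflow Ordering

BSSI fills the positions from last to first. Ties are broken arbitrarily.

**Algorithm 1** (BSSI [1]). Start with $S=\{1,\dots,n\}$. For $k=n,\dots,1$:

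1. *Bottleneck.* Choose a port $b$ maximizing $\sum_{c\in S}d_c^b$, and call the maximum $L$.
2. *Select.* Among the $c\in S$ with $d_c^b>0$, choose $\sigma(k)$ minimizing $w_c/d_c^b$, and call the minimum $\theta$.
3. *Scale.* Set $w_c\leftarrow w_c-\theta d_c^b$ for all $c\in S$.
4. *Iterate.* Remove $\sigma(k)$ from $S$.

Return $\sigma$.

### 3.2 Rate Allocation

**High-level idea.** Consider an unfinished flow. Suppose each of its two ports had some bandwidth that was idle or held by later coflows. A work-conserving, preemptive, order-preserving scheme would give that bandwidth to the flow. So under such a scheme, one of the two ports is always filled by the flow's own coflow and earlier ones. This is also the property on which the analysis in [1, §11, proof of Lemma 3] rests, and we assume nothing else about the rates.

**Formal statement of results.**

**Definition 1** *A schedule **respects** an ordering $\sigma$ if, whenever a flow of $\sigma(k)$ has arrived and is unfinished, at least one of its two ports carries data of $\sigma(1),\dots,\sigma(k)$ at total rate 1.*

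The first result is Theorem 1 of [1], with arbitrary weights.

**Theorem 1** *In the model of §2.1, suppose all coflows arrive at time 0, and let $\sigma$ be an output of Algorithm 1. Every schedule that respects $\sigma$ has weighted average CCT at most 4 times the optimal. In particular, this holds for every work-conserving, preemptive, $\sigma$-order-preserving rate allocation.*

For arrival times known in advance, [1, Algorithm 3] adds one test after the Bottleneck step. If the latest arrival time in $S$ exceeds $L/2$, then a coflow with that arrival time becomes $\sigma(k)$ and leaves $S$, and no weight changes. Otherwise the iteration proceeds as before. In §8 we recover the guarantee given in [1] for this variant.

**Theorem 2** *For arbitrary arrival times, every schedule that respects the ordering produced by this offline variant has weighted average CCT at most 5 times the optimal.*

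In §9 we show that no longer analysis could improve the constant in Theorem 1.

**Claim 1** *For every $\varepsilon>0$, there is an instance with unit weights and all arrivals at time 0 on which every schedule respecting an output of Algorithm 1 costs more than $4-\varepsilon$ times the optimal.*

## 4. RELATED WORK

**Analyses of the ordering.** The closest earlier work is that of Mastrolilli et al. [3]. With ports viewed as machines, BSSI is their primal-dual 2-approximation for concurrent open shop. Ahmadi et al. [4] and Agarwal et al. [1] use primal-dual analyses to obtain the factors 4 and 5 for coflows.

Both estimates in our proof are known, and we prove both in full. Inequality (2) is the usual blocking bound for greedy schedules, used for coflows in [1, 5]. Inequality (3) is a weak form of the single-machine inequality of Wolsey and Queyranne [14, 15].

Our contribution is to remove the machinery between these two estimates. The primal-dual proofs give each coflow its own deadline, expand the weights in dual variables, rearrange the resulting multiple sum, and invoke weak duality. We compare two actual schedules one iteration at a time, so a single deadline serves all the unordered coflows. In terms of [1], both linear programs, the three families of dual variables, their verification in Lemma 4, and the summations behind Lemmas 2 and 5 are replaced by expression (1) below.

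**Local ratio.** Splitting the weights into layers that are each easy to approximate is the technique of Bar-Yehuda and Even [10]. Bar-Yehuda and Rawitz [11] established its general correspondence with the primal-dual method, and our numbers $\theta$ are indeed the dual values of [3]. Mestre [12] applied local ratio to weighted completion times in data migration, following the primal-dual algorithm of Gandhi and Mestre [13]. We have not found such a proof of the Sincronia theorem in the literature.

**Other algorithms.** The factors 4 and 5 can also be obtained by solving linear programs [5, 6]. In the time-slotted model without arrival times, iterated rounding gives the better factors $140/41$ [7] and $58/21$ [8]. Those results concern different algorithms and do not bound schedules that follow the BSSI ordering.

## 5. PROOF OF THEOREM 1

Let $A_c$ be the completion time of coflow $c$ in a schedule that respects $\sigma$, and let $C_c$ be its completion time in an arbitrary schedule. Keep these numbers fixed, replay Algorithm 1, and track

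$$\Phi=\sum_{c\in S}w_c\,(4C_c-A_c)$$

for the current set $S$ and the current weights. The theorem asserts that $\Phi\ge0$ at the start. At the end $S$ is empty and $\Phi=0$. So it suffices to show that no iteration increases $\Phi$.

By the choice of $\theta$, each Scale step keeps all weights nonnegative and brings the weight of the departing coflow to zero. Hence $\theta\ge0$ in every iteration, and an iteration that begins with the set $S$ lowers $\Phi$ by exactly

$$\theta\,\Big(4\sum_{c\in S}d_c^b\,C_c-\sum_{c\in S}d_c^b\,A_c\Big).\tag{1}$$

**The Sincronia schedule.** Take any flow of a coflow in $S$. Since $S$ is a prefix of $\sigma$, one of the flow's two ports carries data of $S$ at rate 1 at every moment until the flow finishes. Each port has at most $L$ such data to carry, so the flow finishes by time $2L$. Thus $A_c\le 2L$ for all $c\in S$, and

$$\sum_{c\in S}d_c^b\,A_c\le 2L^2.\tag{2}$$

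**The arbitrary schedule.** By time $t$, port $b$ has carried at most $t$ data. The coflows of $S$ still unfinished at time $t$ therefore have loads on $b$ summing to at least $L-t$. Thus

$$\sum_{c\in S}d_c^b\,C_c=\int_0^\infty\sum_{c\in S:\ C_c>t}d_c^b\;dt\ \ge\ \int_0^L(L-t)\,dt=\frac{L^2}{2}.\tag{3}$$

By (2) and (3), the quantity (1) is nonnegative. ∎

## 6. CONCLUSION

The factor 4 in the Sincronia theorem is the ratio of $2L$ to $L/2$. The first is a deadline met by every coflow in a prefix of the ordering. The second is a lower bound on the average time at which that prefix's data can cross its bottleneck port. The Scale step splits the weights so that this one comparison proves the theorem.

## 8. COFLOWS WITH ARRIVAL TIMES

**Proof of Theorem 2.** Follow §5 with $\Phi=\sum_{c\in S}w_c(5C_c-A_c)$. The weights again stay nonnegative, and (3) is unchanged. Counting from the arrival of $c$, the argument for (2) gives $A_c\le a_c+2L$ for all $c\in S$.

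If every $c\in S$ has $a_c\le L/2$, then

$$\sum_{c\in S}d_c^bA_c\le \tfrac52L^2\le5\sum_{c\in S}d_c^bC_c,$$

so the iteration does not increase $\Phi$.

Otherwise the iteration only deletes the term of a coflow $c$ with $L<2a_c$. That term is nonnegative, because $A_c\le a_c+2L\le5a_c\le5C_c$. ∎

## 9. TIGHTNESS OF THE FACTOR 4

An example in [1, §11] shows that rate allocation alone can lose a factor of 2. The following instance loses the whole factor of 4.

**Proof of Claim 1.** Fix $N\ge3$. Use ingress ports $u,y_0,\dots,y_N$, egress ports $u',v,z_0,\dots,z_N$, and the following coflows of weight 1:

- Coflow $X$ has a flow $y_i\to z_i$ of size $N-2$ for each $i=0,\dots,N$.
- Coflow $Y$ has a flow $y_i\to v$ of size 1 for each $i=1,\dots,N$.
- Each of $N+2$ *small* coflows has a flow $u\to u'$ of size 1 and a flow $y_0\to v$ of size $1/(N+2)$.

**The ordering.** Initially $u$ and $u'$ have load $N+2$, port $v$ has load $N+1$, and every other port has load at most $N-1$. The first iteration therefore selects a small coflow, sets the weights of all small coflows to zero, and leaves $X$ and $Y$ with weight 1.

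While $Y$ is unordered, $v$ has load at least $N$, so the bottleneck is $u$, $u'$ or $v$. Every small coflow uses all three ports, so the remaining small coflows are selected next, with $\theta=0$. Then $v$ is the bottleneck and $Y$ is selected. The ordering is thus $X$, then $Y$, then the small coflows.

**Schedules that respect it.** By Definition 1, all flows of $X$ run at rate 1 until time $N-2$, filling every $y_i$. After that, as long as $Y$ is unfinished, either one of its flows fills its ingress port or its flows together fill $v$. In both cases $Y$ fills $v$, and it does so until time $2N-2$. No flow $y_0\to v$ is served before then, so the total cost is at least $(N+2)(2N-2)=2N^2+O(N)$.

**A better schedule.** Send the flows $u\to u'$ one after another. In parallel, send all flows $y_0\to v$ during $[0,1]$, then $X$, then $Y$. The small coflows finish at times $1,\dots,N+2$, and $X$ and $Y$ finish by time $2N-1$. The total cost is $N^2/2+O(N)$.

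The ratio of the two costs exceeds $4-\varepsilon$ for large $N$. ∎
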